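# Efficiency of Regularized Rank Regression under Arbitrary Designs via Asymptotic Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed dimension, regression with the normal-scores rank loss is asymptotically never less efficient than least squares (Chernoff–Savage), and the Wilcoxon loss retains at least 86.4% efficiency (Hodges–Lehmann). These bounds motivate methods such as the rank Lasso, but they do not cover the regularized estimators themselves. We extend them to convex regularizers and arbitrary fixed designs. Under a Lindeberg condition at the usual critical radius, the normal-scores estimator is equivalent to regularized least squares run on *Gaussian* noise, whose variance is at most that of the true noise. Under further approximation and tail conditions, satisfied by the Lasso and by Hölder classes, both classical bounds hold on the same data. We show that the approximation condition cannot be dropped. For Gaussian designs, the Chernoff–Savage bound holds over every convex set and for every finite-variance noise law, away from interpolation, even when the error does not vanish. In that regime the efficiency of the tuning-free Wilcoxon Lasso can be zero.

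## 1 Introduction

Suppose that a response vector $y\in\mathbb R^n$ follows the model
$$y=\theta_0\mathbf 1+\theta+w. \tag{1.1}$$
Here $\theta_0$ is an intercept, the signal $\theta$ lies in the space $E$ of vectors with zero sum, and the entries of $w$ are i.i.d. copies of $W$. Write $\langle u,v\rangle_n=u^\top v/n$ and $|v|_n^2=\langle v,v\rangle_n$, and let $v^\uparrow$ be the increasing rearrangement of $v$. Given a closed convex regularizer $R:E\to(-\infty,\infty]$ that is finite at $\theta$, rank regression computes
$$\hat\theta\in\arg\min_{\vartheta\in E}\;D(y-\vartheta)+R(\vartheta),\qquad D(v):=\langle a,v^\uparrow\rangle_n. \tag{1.2}$$
The scores $a_1\le\dots\le a_n$ have zero sum and $|a|_n=1$. The loss $D$, due to Jaeckel [18], is convex, but it is neither smooth nor separable.

The design enters only through $R$. If $X_c$ is a design matrix $X$ with its columns centered, then $R(\vartheta)=\lambda\min\{\|b\|_1:X_cb=\vartheta\}$ gives the rank Lasso. The indicator of the centered fitted values of a convex function class gives empirical risk minimization over that class. When $\sigma^2=\operatorname{Var}W$ is finite, the benchmark is
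$$\hat\theta^{\rm LS}=\arg\min_{\vartheta\in E}\;\frac1{2\sigma}|y-\vartheta|_n^2+R(\vartheta). \tag{1.3}$$
The factor $1/\sigma$ gives the gradients of the two losses the same size at the truth. It plays no role when $R$ is a constraint.

For unregularized models of fixed dimension, normal scores have efficiency at least $1$ relative to least squares [11], and Wilcoxon scores have efficiency at least $0.864$ [16]. Whether (1.2) inherits these guarantees has, to our knowledge, remained open. Wang et al. [23] prove that the Wilcoxon Lasso attains the Lasso's rate with a pivotal tuning parameter. Their efficiency statement concerns a second-stage estimator that recovers the support, as does the result of Zou and Yuan [24] for composite quantile regression. Other work treats debiased estimators [7], general score functions [21], and data-driven convex losses in fixed dimension [13]. Bellec and Kuchibhotla [2] give first-order expansions of regularized estimators, for smooth separable losses and random designs. The answer is not automatic, since dimension can change which loss is best [1].

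**Main contributions.** Theorem 1 shows that, for any design, normal scores act as if the noise were Gaussian and no larger than the true noise. It needs no moments of $W$. The main step is that a perturbation of the residuals of size $r$ moves their *sorted* values by only $o(r)$, uniformly over the localized model. Theorem 2 deduces both classical bounds, and Proposition 3.2 shows that some additional condition is needed for this deduction. Theorem 3 removes the complexity and smoothness assumptions for Gaussian designs and convex constraints. Theorem 4 shows that the Hodges–Lehmann bound fails for the rank Lasso once the error stops vanishing.

**Paper outline.** Section 2 gives the assumptions and Section 3 the results. Sections 4–6 contain the proofs of the theorems. Section 7 verifies the assumptions in examples, and Section 8 discusses limitations. Standard tools are stated in Appendix A.

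## 2 Assumptions and Preliminaries

The law of $W$ is fixed, and is taken to be centered when its variance is finite. Everything else may depend on $n$. We write "w.h.p." for "with probability tending to one". A statement about a rank estimator means that minimizers exist w.h.p. and that it holds uniformly over them. Throughout, $Z\sim N(0,1)$ has distribution function $\Phi$ and density $\phi$, and $g$ is a standard Gaussian vector. The $|\cdot|_n$-covering number of a set $G$ at scale $x$ is $N(G,x)$.

**Scores.** Let $\alpha=\Phi^{-1}$ (normal scores) or $\alpha(x)=\sqrt{12}(x-\frac12)$ (Wilcoxon scores). Let $A$ have entries $\alpha(U_i)$, with the $U_i$ i.i.d. uniform, and set $a=\mathbb EA^\uparrow/|\mathbb EA^\uparrow|_n$. Then
$$\mathbb E|a-A^\uparrow|_n^2=2-2|\mathbb EA^\uparrow|_n\le2\,\mathbb E|A^\uparrow-\mathbb EA^\uparrow|_n^2\le C\epsilon_n^2,\qquad \epsilon_n^2:=\frac{\log\log n}{n}, \tag{2.1}$$
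by Fact A.1.

**Assumptions.** Put $R_\theta(h)=R(\theta+h)-R(\theta)$. For a sequence $r=r_n$ and $M\ge1$, define
$$H_M=\{h\in E:\ |h|_n\le Mr,\ R_\theta(h)\le Mr^2\},\qquad H=H_1.$$
Convexity gives $H_M\subset MH$.

- **(A1)** The distribution function $F$ of $W$ has a positive, continuous, bounded density $f$, and $\psi:=\alpha\circ F$ satisfies $\psi'\le L<\infty$. We set $J=\mathbb E\psi'(W)$.
- **(A2)** We have $\epsilon_n\le r\to0$. For some constants $\eta,C_0>0$,
$$\mathbb E\sup_{h\in H}\langle g,h\rangle_n\le(1-3\eta)r^2,\qquad \inf_HR_\theta\ge-C_0r^2.$$
- **(A3)** For each $\varepsilon>0$, $\ \sup_{h\in H}\frac1n\sum_ih_i^2\,1\{|h_i|>\varepsilon\}=o(r^2)$.

Theorem 2 uses two further assumptions.

- **(A4)** For all $M\ge1$ and $\delta\in(0,1)$ there are sets $G=G_n$ with the following properties. Each $h\in H_M$ is a convex combination of points $h'\in G$ with $|h'-h|_n\le\delta r$ and $R_\theta(h')\le R_\theta(h)$. Also $\log N(G,\nu r)\le Cnr^2\nu^{-\gamma}$ for $0<\nu\le1$, where $C$ and $\gamma<2$ do not depend on $n$.
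- **(A5)** The variance $\sigma^2$ is finite, and the vectors $w^{>b}$ with entries $w_i1\{|w_i|>b\}$ satisfy
$$\liminf_{b\to\infty}\limsup_{n\to\infty}\ r^{-2}\,\mathbb E\sup_{h\in H}|\langle w^{>b},h\rangle_n|=0.$$

**Remark.** (A1) covers the Gaussian, Laplace, logistic and Student laws, including the Cauchy law. It also covers any law convolved with a nondegenerate Gaussian, by Jensen's inequality for the concave function $\phi\circ\Phi^{-1}$. For a constraint, (A2) is the usual critical-radius inequality. (A3) is a Lindeberg condition. In (A4) we may and do take $G\subset H_{M+\delta}$.

**The quadratic problem.** For $\mu>0$ and $\zeta\in\mathbb R^n$, let $h(\mu,\zeta)$ minimize
$$Q_{\mu,\zeta}(h)=\tfrac\mu2|h|_n^2-\langle\zeta,h\rangle_n+R_\theta(h)$$
over $E$. This is the error of regularized least squares with noise $\zeta/\mu$ and noise level $1/\mu$. In particular, $\hat\theta^{\rm LS}-\theta=h(1/\sigma,w/\sigma)$.

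Let $h=h(\mu,\zeta)$ and $h'=h(\mu',\zeta)$. Monotonicity of $\partial R_\theta$ gives $\langle\mu'h'-\mu h,h-h'\rangle_n\ge0$. By Cauchy–Schwarz, $(|h|_n-|h'|_n)(\mu'|h'|_n-\mu|h|_n)\ge0$. Hence
$$|h(\mu,\zeta)|_n\le|h(\mu',\zeta)|_n\le\frac{\mu}{\mu'}|h(\mu,\zeta)|_n\qquad(\mu'\le\mu). \tag{2.2}$$

Finally, we recall the classical scalar inequalities. For normal scores, $J\sigma\ge1$, with equality only for Gaussian noise [11, 14]. For Wilcoxon scores, $J^2\sigma^2\ge0.864$ [16].

## 3 Asymptotic Efficiency of Rank Regression

### 3.1 Normal Scores Make the Noise Gaussian

**Theorem 1.** *Use normal scores and assume (A1)–(A3). Let $\xi=\psi(w)$, applied entrywise, so that $\xi\sim N(0,I_n)$. Then*
$$|\hat\theta-\theta-h(J,\xi)|_n=o_P(r).$$
*If $\sigma<\infty$, it follows that $|\hat\theta-\theta|_n\le|h(1/\sigma,\xi)|_n+o_P(r)$.*

Thus $\hat\theta$ is, to first order, the regularized least squares fit to $\theta+\xi/J$, although it uses neither $F$ nor $J$. Error bounds of order $r$ that hold in probability for least squares under Gaussian noise transfer to $\hat\theta$ with their constants.

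### 3.2 Comparison on the Same Data

**Theorem 2.** *Under (A1)–(A5), for either choice of scores,*
$$|\hat\theta-\theta|_n=|h(J,g)|_n+o_P(r),\qquad|\hat\theta^{\rm LS}-\theta|_n=|h(1/\sigma,g)|_n+o_P(r).$$
*Consequently,*
$$e\,|\hat\theta-\theta|_n^2\le|\hat\theta^{\rm LS}-\theta|_n^2+o_P(r^2),$$
*with $e=1$ for normal scores and $e=0.864$ for Wilcoxon scores.*

If $R_\theta$ is positively homogeneous, then $h(\mu,g)=h(1,g)/\mu$. When the errors have order $r$, the relative efficiency is then exactly $J^2\sigma^2$.

**Proposition 3.1.** *Assume (A1). The conclusions of Theorems 1 and 2 hold in both settings below.*

*(a) The Lasso, with $r\asymp\sqrt{k\log p/n}$. Here $\sigma<\infty$, and $\theta=X_c\beta$ with $\beta$ being $k$-sparse, $k\ge1$, $p\ge n$ and $k\log p=o(n)$. The tuning is $\lambda=c_0\sqrt{2\log p/n}$ for a fixed $c_0>1$. The rows of $X$ are i.i.d., centered, and independent of $w$. They have bounded sub-Gaussian norm and a covariance $\Sigma$ with $\Sigma_{jj}\le1$ and least eigenvalue bounded away from zero.*

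*(b) Regression over a Hölder ball of order $m>d/2$ that contains the truth, on a regular grid in $[0,1]^d$, with $r\asymp n^{-m/(2m+d)}$. Here all moments of $W$ are finite.*

Part (a) needs neither a minimal signal strength nor independent features. For general classes, however, the Chernoff–Savage bound can fail.

**Proposition 3.2.** *There are convex cones and a noise law satisfying (A1)–(A3) and (A5) for which, with normal scores, $|\hat\theta-\theta|_n/|\hat\theta^{\rm LS}-\theta|_n$ converges in probability to a constant larger than $1$.*

### 3.3 Gaussian Designs and Errors That Do Not Vanish

No such example exists for Gaussian designs. Let $y=\theta_0\mathbf 1+X\beta+w$, where $X$ is independent of $w$ and has i.i.d. $N(0,\Sigma)$ rows with $\Sigma\succ0$. Let $\mathcal E(b)=\|\Sigma^{1/2}(b-\beta)\|$ be the prediction error. The dimension $p$ is unrestricted.

**Theorem 3.** *Let $W$ have any law with $0<\sigma<\infty$. Let $K\subset\mathbb R^p$ be any nonempty closed convex set, not necessarily containing $\beta$. Suppose that, for some $\eta>0$, least squares over $K$ with an intercept has w.h.p. a solution $\hat\beta^{\rm LS}$ with residual standard deviation at least $\eta$ and $\mathcal E(\hat\beta^{\rm LS})\le1/\eta$. Then, for every $\delta>0$ and every sequence $\ell_n\gg\epsilon_n$, the normal-scores estimator $\hat\beta$ over $K$ satisfies w.h.p.*
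$$\mathcal E(\hat\beta)\le(1+\delta)\,\mathcal E(\hat\beta^{\rm LS})+\ell_n.$$

Wilcoxon scores behave differently. We compare with the square-root Lasso [25], whose loss is the residual standard deviation and which uses the same pivotal tuning.

**Theorem 4.** *Let $\Sigma=I$, $W\sim N(0,\sigma^2)$ and $p\to\infty$, and use the penalty $\lambda\|b\|_1$ with $\lambda\ge\sqrt{2\log p/n}$. Suppose that $\beta$ has $k$ nonzero entries, $\sqrt k\min_{\beta_j\ne0}|\beta_j|\to\infty$, and $k\lambda^2\to\kappa\in(0,1)$. Then, in probability,*
$$\mathcal E(\hat\beta)^2\to\frac{\sigma^2\kappa}{(\chi^2-\kappa)_+}\in(0,\infty].$$
*Here $\chi^2=1$ for the square-root Lasso and for normal scores, and $\chi^2=3/\pi$ for Wilcoxon scores.*

The Wilcoxon Lasso therefore has efficiency $(3/\pi-\kappa)_+/(1-\kappa)$. This is below $0.864$ for $\kappa\ge0.67$, and it is zero for $\kappa\ge3/\pi$.

## 4 Proof That Normal Scores Make the Noise Gaussian

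### 4.1 Main Technical Lemma

**Lemma 4.1.** *Assume (A1)–(A3), use either choice of scores, and put $\xi=\psi(w)$. For every $M\ge1$,*
$$\sup_{h\in H_M}\Big|D(w-h)-D(w)+\langle\xi,h\rangle_n-\tfrac J2|h|_n^2\Big|=o_P(r^2).$$

*Proof.* Let $\Psi$ be an antiderivative of $\psi$. Put
$$T(h)=\frac1n\sum_i[\Psi(w_i-h_i)-\Psi(w_i)],\qquad d(h)=(w-h)^\uparrow-w^\uparrow.$$
We have $D(w-h)-D(w)=\langle a,d(h)\rangle_n$. Each of the two sums in $T$ is unchanged by sorting, so Taylor's formula gives $|T(h)-\langle\xi^\uparrow,d(h)\rangle_n|\le\frac L2|d(h)|_n^2$. Therefore
$$|D(w-h)-D(w)-T(h)|\le|a-\xi^\uparrow|_n\,|d(h)|_n+\tfrac L2|d(h)|_n^2. \tag{4.1}$$
By (2.1), $|a-\xi^\uparrow|_n=O_P(r)$. It remains to expand $T$ and to show that $\sup_{H_M}|d(h)|_n=o_P(r)$.

*Step 1: a net.* By (A3) there is a sequence $b_n\to0$ such that the truncations $\bar h_i=h_i1\{|h_i|\le b_n\}$ satisfy
$$\sup_{h\in H_M}|h-\bar h|_n=o(r). \tag{4.2}$$
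Fix $\nu>0$, and let $\mathcal N$ consist of the truncations of a minimal $\nu r$-net of $H_M$. For large $n$, every point of $H_M$ is within $2\nu r$ of $\mathcal N$. By (A2) and Sudakov's inequality, $\log|\mathcal N|=O(nr^2)$. Each $\bar h\in\mathcal N$ has $|\bar h|_n\le Mr$, and its entries have average $o(r)$, since $H_M\subset E$.

Because $\sum_i\bar h_i^4\le b_n^2M^2nr^2$, Hoeffding's inequality gives, for any uniformly bounded functions $\chi_n$,
$$\mathbb E\max_{\bar h\in\mathcal N}\Big|\frac1n\sum_i\big(\chi_n(w_i)-\mathbb E\chi_n(W)\big)\bar h_i^2\Big|=O(b_nr^2)=o(r^2). \tag{4.3}$$

*Step 2: the separable loss.* Apply (4.3) to $\psi'$ and to $x\mapsto\sup_{|u|\le b_n}|\psi'(x+u)-\psi'(x)|$. The mean of the second function tends to zero by dominated convergence. Taylor's formula then yields
$$T(\bar h)+\langle\xi,\bar h\rangle_n-\tfrac J2|\bar h|_n^2=o_P(r^2)$$
uniformly on $\mathcal N$. The left side is $O(r)$-Lipschitz on the ball of radius $Mr$. Letting $\nu\downarrow0$ extends the estimate to $H_M$.

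*Step 3: empirical distribution functions.* Let $F_v$ be the empirical distribution function of a vector $v$, and let $\|\cdot\|_F$ be the norm of $L^2(dF)$. For $\bar h\in\mathcal N$,
$$F_{w-\bar h}-F_w=\frac1n\sum_iI_i,\qquad I_i(x)=1\{w_i\le x+\bar h_i\}-1\{w_i\le x\}.$$
The $I_i$ are independent, and $\|I_i\|_F^2\le\|f\|_\infty|\bar h_i|$. The expectation of their average at $x$ has absolute value at most
$$f(x)\Big|\frac1n\sum_i\bar h_i\Big|+Mr\sup_{|u|\le b_n}|f(x+u)-f(x)|,$$
and this function has norm $o(r)$. The centered average has mean squared norm $O(r/n)$.

By the bounded differences inequality, $\|F_{w-\bar h}-F_w\|_F$ is sub-Gaussian about its mean, with variance proxy $O(r/n)$. Hence
$$\mathbb E\max_{\mathcal N}\|F_{w-\bar h}-F_w\|_F\le o(r)+C\sqrt{(r/n)(1+\log|\mathcal N|)}=o(r).$$
Also $\|F_w-F\|_F=O_P(n^{-1/2})=o_P(r)$. The Cramér–von Mises identity
$$\|F_v-F\|_F^2=\frac1n\sum_i\Big(F(v_i^\uparrow)-\frac{2i-1}{2n}\Big)^2+\frac1{12n^2}$$
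and the triangle inequality now give
$$\max_{\mathcal N}\big|F((w-\bar h)^\uparrow)-F(w^\uparrow)\big|_n=o_P(r). \tag{4.4}$$

*Step 4: order statistics.* Fix $B>2$, and take $n$ so large that $b_n\le1$. Then $\|d(\bar h)\|_\infty\le1$. Since $f$ is bounded below on $[-B-1,B+1]$, (4.4) shows that the ranks with $|w_i^\uparrow|\le B$ contribute $o_P(r^2)$ to $|d(\bar h)|_n^2$.

For the other ranks, put $v_j=w_j-\bar h_j1\{|w_j|>B-2\}$. The vectors $v$ and $w-\bar h$ differ only in coordinates where both lie in $[-B+1,B-1]$. Their $i$th order statistics therefore agree whenever $|w_i^\uparrow|>B$. Sorting is nonexpansive, so by (4.3) these ranks contribute at most
$$|v-w|_n^2\le M^2r^2\,\mathbb P(|W|>B-2)+o_P(r^2),$$
uniformly on $\mathcal N$. Let $B\to\infty$. Since $d(\cdot)$ is $1$-Lipschitz, letting $\nu\downarrow0$ finishes the proof. ∎

### 4.2 From Objectives to Minimizers

**Lemma 4.2.** *Assume (A2), fix $\mu>0$, and put $M=\max\{1,2(C_0+1)/\mu\}$. Suppose that*
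$$\sup_{h\in H}\langle\zeta,h\rangle_n\le(1-\eta)r^2. \tag{4.5}$$
*Let $\tilde Q$ be $R_\theta$ plus a finite convex function, with $\tilde Q(0)=0$ and $e:=\sup_{H_M}|\tilde Q-Q_{\mu,\zeta}|<\eta r^2$. Then $\tilde Q$ has minimizers. All of them lie in $H_M$ and within $2\sqrt{e/\mu}$ of $h(\mu,\zeta)$.*

*Proof.* On $H_M$ we have $\langle\zeta,h\rangle_n\le(1-\eta)Mr^2$ and $R_\theta(h)\ge MR_\theta(h/M)\ge-C_0Mr^2$. If one of the two constraints defining $H_M$ is tight, it follows that $Q_{\mu,\zeta}(h)\ge\eta Mr^2$, so $\tilde Q(h)>0$.

The segment from $0$ to any point of $\operatorname{dom}R_\theta\setminus H_M$ contains such an $h$. By convexity, $\tilde Q>0$ outside the compact set $H_M$. The same argument applies to $Q_{\mu,\zeta}$ itself. For a minimizer $\tilde h$ of $\tilde Q$, strong convexity then gives $\frac\mu2|\tilde h-h(\mu,\zeta)|_n^2\le2e$. ∎

*Proof of Theorem 1.* The variable $\sup_H\langle\xi,h\rangle_n$ has variance at most $r^2/n=o(r^4)$. So (4.5) holds w.h.p. for $\zeta=\xi$. Apply Lemmas 4.1 and 4.2 with $\mu=J$ and $\tilde Q(h)=D(w-h)-D(w)+R_\theta(h)$. The last claim follows from (2.2) and $J\ge1/\sigma$. ∎

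## 5 Proof of the Comparison on the Same Data

We show that the error of the quadratic problem depends on the noise only through its variance. In this section, $\zeta$ has i.i.d. entries from a fixed law with mean $0$ and variance $1$. It is Gaussian, bounded, or equal to $w/\sigma$.

**Lemma 5.1.** *Assume (A2), (A3) and (A5). Let $G\subset H_M$ obey the entropy bound in (A4), and let $c$ be a bounded function on $G$. Then*
$$\sup_{G}\{\langle\zeta,h\rangle_n+c(h)\}=\mathbb E\sup_G\{\langle g,h\rangle_n+c(h)\}+o_P(r^2).$$

*Proof.* For Gaussian or bounded $\zeta$, the left side has variance $O(r^2/n)$ by Fact A.2. This settles the Gaussian case. In the bounded case it remains to compare expectations.

Replacing $G$ by a minimal $\nu r$-net $\mathcal N$ changes either expectation by $O(\nu^{1-\gamma/2}r^2)$, by Dudley's inequality. Replacing $h$ by its truncation $\bar h$ in the inner product then costs $o(r)\sqrt{\log(2|\mathcal N|)/n}=o(r^2)$, by (4.2).

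We now interpolate a soft maximum, as in [12]. For fixed $\tau>0$ let
$$\Xi(x)=\tau^{-1}\log\sum_{h\in\mathcal N}\exp\{\tau(x^\top\bar h+nc(h))\},$$
and let $\pi_x$ be the associated Gibbs measure on $\mathcal N$. Then $\Xi/n$ is within $O(r^2/\tau)$ of the maximum, and $|\partial_i^3\Xi(x)|\le2\tau^2b_n\pi_x(\bar h_i^2)$. For $x_t=\sqrt t\,\zeta+\sqrt{1-t}\,g$, with $g$ independent of $\zeta$, Gaussian integration by parts gives
$$\frac d{dt}\mathbb E\,\Xi(x_t)=\frac12\sum_i\Big(t^{-1/2}\mathbb E[\zeta_i\partial_i\Xi(x_t)]-\mathbb E\,\partial_i^2\Xi(x_t)\Big).$$

Let $x_t^i$ be $x_t$ with $\zeta_i$ replaced by $0$. Between $x_t^i$ and $x_t$, the Gibbs weights change by a factor $e^{O(\tau b_n)}\le2$. By Taylor's formula at $x_t^i$, both terms of the $i$th summand equal $\mathbb E\partial_i^2\Xi(x_t^i)$ up to $O(\tau^2b_n)\mathbb E\pi_{x_t}(\bar h_i^2)$. The derivative is thus $O(\tau^2b_nnr^2)=o(nr^2)$. Let $n\to\infty$, then $\tau\to\infty$, then $\nu\downarrow0$. This proves the bounded case.

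Finally, up to a constant vector, $w/\sigma=s_b\zeta'+w^{>b}/\sigma$, where $\zeta'$ is bounded and standardized and $s_b\to1$ as $b\to\infty$. The bounded case, applied to $\pm\zeta'$, gives $\sup_G|\langle\zeta',h\rangle_n|\le Mr^2+o_P(r^2)$. The claim for $w/\sigma$ follows from the claim for $\zeta'$ and (A5). ∎

*Proof of Theorem 2.* Take $G$ from (A4) with $M=1$ and $\delta=\eta$. By Lemma 5.1,
$$\sup_H\langle\zeta,h\rangle_n\le\sup_G\langle\zeta,h\rangle_n\le(1+\eta)(1-3\eta)r^2+o_P(r^2).$$
So (4.5) holds w.h.p., and for fixed $\mu$ we have $h(\mu,\zeta)\in H_M$ w.h.p., with $M$ as in Lemma 4.2. The vector $\xi=\psi(w)$ is Gaussian for normal scores and bounded for Wilcoxon scores. In both cases, Lemmas 4.1 and 4.2 give $|\hat\theta-\theta-h(J,\xi)|_n=o_P(r)$.

Let $V_\zeta(\mu)=\min Q_{\mu,\zeta}$, and take $G$ from (A4) for this $M$ and any $\delta$. Averaging $Q_{\mu,\zeta}$ over the convex combination that represents its minimizer gives, w.h.p.,
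$$V_\zeta(\mu)\le\inf_GQ_{\mu,\zeta}\le V_\zeta(\mu)+\mu\delta^2r^2/2.$$
The same holds for $g$. Lemma 5.1 therefore implies $V_\zeta(\mu)=V_g(\mu)+o_P(r^2)$.

The function $V_\zeta$ is concave, with supergradient $\frac12|h(\mu,\zeta)|_n^2$. For $\mu'<\mu$, it follows that
$$|h(\mu,\zeta)|_n^2\le2\,\frac{V_\zeta(\mu)-V_\zeta(\mu')}{\mu-\mu'}\le|h(\mu',g)|_n^2+o_P(r^2).$$
Apply (2.2), let $\mu'\uparrow\mu$, and repeat with $\zeta$ and $g$ exchanged. We obtain $|h(\mu,\zeta)|_n=|h(\mu,g)|_n+o_P(r)$.

The choices $(\mu,\zeta)=(J,\xi)$ and $(1/\sigma,w/\sigma)$ prove the first display of the theorem. The second follows from (2.2) and the scalar bounds on $J\sigma$. ∎

## 6 Proofs for Gaussian Designs

A quadratic expansion is no longer available, and the fit may tie a positive fraction of the residuals. We work instead with the proximal map of $D$. We describe its subgradients by permutohedra and approximate the map coordinatewise. Both devices come from the analysis of sorted penalties [6, 9, 17]. In Sections 6.1–6.3 the scores are normal, we rescale so that $\sigma=1$, and $\sigma_t=\sqrt{1+t^2}$.

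### 6.1 A Chernoff–Savage Inequality with Ties

Fix $t>0$, and let $Z$ be independent of $W$. The variable $V=W+tZ$ has a smooth positive density. Let $q$ be its quantile function and $U=q^{-1}(V)$.

For $c>0$, let $\varrho$ be the $L^2(0,1)$ projection of $q-c\alpha$ onto the nondecreasing functions, and let $s=(q-\varrho)/c$. For $c=0$, let $\varrho=q$ and $s=\alpha$. Put $Y=\varrho(U)$ and $S=s(U)$, so that $V=Y+cS$.

The projection is the derivative of the greatest convex minorant of $x\mapsto\int_0^x(q-c\alpha)$. There is thus an open set outside which $s=\alpha$. On each of its components, $\varrho$ is constant and $s-\alpha$ has integral zero. Moreover, $\varrho$ is locally Lipschitz, and $\int_0^x(s-\alpha)\ge0$ with equality at $x=1$. Consequently,
$$\frac{s'}{q'}=\frac1{c+\varrho'/\alpha'}\ \text{ a.e.},\qquad \mathbb E[YS]=\int_0^1\varrho\alpha=:m. \tag{6.1}$$
In particular $s$ is increasing, and $S\preceq Z$ in the convex order. Hence $\mathbb ES^2\le1$ and $\mathbb ES^4\le3$.

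**Lemma 6.1.** *For all $t>0$ and $c\ge0$, we have $\mathbb E[SZ]\ge\|S\|_2\,t/\sigma_t$.*

*Proof.* Gaussian integration by parts gives $\mathbb E[SZ]=t\int s'/q'$ and $\int\varrho'/\alpha'=m\ge0$. By (6.1) and Jensen's inequality, $\mathbb E[SZ]\ge t/(c+m)$. Since $\|Y\|_2\ge m$ and $\|S\|_2\le1$,
$$\sigma_t^2=\|Y\|_2^2+2cm+c^2\|S\|_2^2\ge(c+m)^2\|S\|_2^2.\qquad∎$$

The case $c=0$ is the argument of Gastwirth and Wolff [14].

### 6.2 Separability and Calibration

Let $P_a$ be the convex hull of the permutations of $a$, so that $D$ is its support function. Let $z\sim N(0,I_n)$ be independent of $w$, and put $v=w+tz$. For $c>0$, let $u_c$ be the projection of $v/c$ onto $P_a$. It is characterized by
$$u_c\in P_a,\qquad\langle u_c,v-cu_c\rangle_n=D(v-cu_c). \tag{6.2}$$
Listed in the order of $v$, the vector $v-cu_c$ is the isotonic regression of $v^\uparrow-ca$ [3]. This holds for any nondecreasing $a$, so $u_c$ is $1$-Lipschitz in $a$. Let $u_0$ be $a$ arranged in the order of $v$. Write $S(v)$ and $Y(v)$ for the maps $V\mapsto S$ and $V\mapsto Y$ applied entrywise.

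**Lemma 6.2.** *For all $t>0$ and $c\ge0$, we have $\mathbb E|u_c-S(v)|_n^2\le C\epsilon_n^2$, with $C$ absolute.*

*Proof.* For $c=0$ this is (2.1), so let $c>0$. We use a martingale coupling, as in the theory of projections in convex order [26]. By Fact A.4 we can draw standard normal $A_i$ such that the pairs $(v_i,A_i)$ are i.i.d. and $\mathbb E[A_i\mid v]=S(v)_i$.

By (6.1), $\mathbb E[Y(v)_iA_i]=\int\varrho\alpha$, so each pair $(Y(v)_i,A_i)$ is comonotone. The rearrangement inequality $\langle x,A\rangle_n\le\langle x^\uparrow,A^\uparrow\rangle_n$ is therefore an equality at $x=Y(v)$.

Condition on $v$, and put $a'=\mathbb E[A^\uparrow\mid v]$. Then $\langle x,S(v)\rangle_n\le\langle x^\uparrow,a'\rangle_n$ for all $x$, with equality at $x=v-cS(v)$. So $S(v)$ solves (6.2) exactly for the scores $a'$, and $|u_c-S(v)|_n\le|a-a'|_n$. Jensen's inequality and (2.1) conclude the proof. ∎

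For a compact convex subset $P$ of the unit ball of $|\cdot|_n$, define
$$M_n(t,\rho)=\max_{u\in P}\{\langle u,w+tz\rangle_n-\rho|u|_n\}. \tag{6.3}$$
Let $\Omega=\{|w|_n\le2,\ |z|_n\le2\}$, an event that holds w.h.p.

**Lemma 6.3.** *Let $P=P_a$, and fix $B,\eta>0$. There are constants $s_0,C>0$ with the following property. If $0<t\le B$, $0\le\rho\le\sigma_t-\eta$ and $0\le\kappa\le t/\sigma_t$, then every maximizer $\hat u$ in (6.3) satisfies*
$$\langle\hat u,z\rangle_n-\kappa|\hat u|_n\ge s_0(t/\sigma_t-\kappa)-\mathrm{err},$$
*where $\mathrm{err}\ge0$ and $\mathbb E[\mathrm{err}\,1_\Omega]\le C\epsilon_n$.*

*Proof. Calibration.* Choose a bounded centered function $W'$ of $W$ with $\|W-W'\|_2\le\eta/2$. Put $\bar c=B+\sqrt{\pi/2}\,\|W'\|_\infty$. Comparing $W'$ with a random sign, and the sign with a Gaussian, shows that $W'+tZ\preceq\bar cZ$. The projection $\varrho$ for $W'+tZ$ at $\bar c$ is therefore zero.

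Let $\bar Y,\bar S$ be the variables for $V$ at $\bar c$. Nonexpansiveness gives $\|\bar Y\|_2\le\eta/2$, so $\bar c\|\bar S\|_2\ge\rho+\eta/2$. By continuity, some $c\in[0,\bar c)$ has $c\|S\|_2=\rho$.

Fact A.4 and (6.1) give $\mathbb E[Y\bar S]\le\mathbb E[YS]$ and $\mathbb E[\bar YS]\le\mathbb E[\bar Y\bar S]$. Adding these and using Cauchy–Schwarz,
$$(\|S\|_2-\|\bar S\|_2)(\bar c\|\bar S\|_2-c\|S\|_2)\ge0.$$
Thus $\|S\|_2\ge\|\bar S\|_2\ge s_0:=\eta/(2\bar c)$.

*Stability.* Put $u=u_c$, $\bar u=u_{\bar c}$ and $d=|\hat u-u|_n$, and let
$$e=\big||u|_n-\|S\|_2\big|+\big||\bar u|_n-\|\bar S\|_2\big|.$$
Lemma 6.2 and the fourth-moment bound give $\mathbb Ee\le C\epsilon_n$. We claim that $d\le Ce$ on $\Omega$. If $c=0$, then $\hat u=u$ almost surely. Since $d\le2$, we may assume $c>0$ and $e\le s_0/2$.

Set $x=v-cu$, so that $|x|_n\le C$. By (6.2), $\langle\bar u,v\rangle_n\ge\bar c|\bar u|_n^2$. Hence
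$$D(x)\ge\langle\bar u,x\rangle_n\ge|\bar u|_n(\bar c|\bar u|_n-c|u|_n)\ge s_0\eta/8.$$
Optimality of $\hat u$ against $u$ rearranges to
$$\langle u-\hat u,x\rangle_n+c\big(|u|_n|\hat u|_n-\langle u,\hat u\rangle_n\big)\le(c|u|_n-\rho)(|\hat u|_n-|u|_n)\le c\,e\,d.$$
Both terms on the left are nonnegative.

Write $\hat u=\lambda u+\Delta$ with $\lambda=|\hat u|_n/|u|_n\le2/s_0$. The second term gives $|\Delta|_n^2\le2\lambda ed$. The first equals $(1-\lambda)D(x)-\langle\Delta,x\rangle_n$, and so gives $|1-\lambda|\le C(|\Delta|_n+ed)$. Therefore $d\le|1-\lambda|+|\Delta|_n\le C\sqrt{ed}$, which proves the claim.

It follows that $\langle\hat u,z\rangle_n$ and $|\hat u|_n$ are within $C\epsilon_n$ of $\mathbb E[SZ]$ and $\|S\|_2$, in expectation on $\Omega$. Now apply Lemma 6.1. ∎

### 6.3 Proof of Theorem 3

We localize by the radius of the error, as in [10, 15]. Let $\mathcal T=\Sigma^{1/2}(\beta-K)$ and $t_0=\operatorname{dist}(0,\mathcal T)$. Each estimator minimizes $\max_{u\in P}\langle u,w+\mathbf Gh\rangle_n$ over $h\in\mathcal T$, where $\mathbf G$ is a standard Gaussian matrix, and its error is $\|h\|$. For normal scores $P=P_a$. For least squares, $P$ is the unit ball of $E$.

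With an independent $g\sim N(0,I_p)$, define for $t\ge t_0$
$$\omega_n(t)=\max_{h\in\mathcal T,\ \|h\|\le t}\frac{g^\top h}{\sqrt n},\qquad\omega(t)=\mathbb E\omega_n(t),\qquad\Lambda(t)=M_n(t,\omega(t)).$$
Both $\omega_n$ and $\omega$ are continuous, concave and nondecreasing, and $\omega\ge0$.

**Lemma 6.4.** *Let $t,t'\ge t_0$ be deterministic. The optimal value is at most $\Lambda(t)+O_P(t/\sqrt n)$. Suppose also that $\Lambda(t')-\Lambda(t)\ge\Delta_n$ w.h.p., for a deterministic $\Delta_n\gg\max(t,t')/\sqrt n$. If $t'>t$, then w.h.p. minimizers exist and all have $\|h\|<t'$. If $t'<t$, then w.h.p. all minimizers have $\|h\|>t'$.*

*Proof.* Condition on $w$, and put $\bar\Lambda(t)=\mathbb E[\Lambda(t)\mid w]$. By Gaussian concentration, both $\Lambda(t)$ and $M_n(t,\omega_n(t))$ equal $\bar\Lambda(t)+O_P(t/\sqrt n)$. The auxiliary objective in Fact A.5 is $\varphi(h)=M_n(\|h\|,g^\top h/\sqrt n)$.

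Let $h_t$ attain $\omega_n(t)$, and let $u^0$ attain $M_n(0,\omega_n(t))$. Neither depends on $z$. Convexity of $M_n$ in its first argument gives
$$\varphi(h_t)\le M_n(t,\omega_n(t))+t|\langle u^0,z\rangle_n|=\bar\Lambda(t)+O_P(t/\sqrt n).$$

Next, $\varphi(h)\ge M_n(\|h\|,\omega_n(\|h\|))$. The right side is convex in $\|h\|$ and is w.h.p. larger at $t'$ than at $t$. Let $\mathcal H$ be the part of $\mathcal T$ with $\|h\|=t'$ if $t'>t$, and the part with $\|h\|\le t'$ if $t'<t$. Then $\inf_{\mathcal H}\varphi\ge\bar\Lambda(t')-O_P(t'/\sqrt n)$.

Fact A.5 transfers both bounds to the original objective. Since $\bar\Lambda(t')-\bar\Lambda(t)\ge\Delta_n/2$ w.h.p., some feasible point with $\|h\|\le t$ is w.h.p. strictly better than every point of $\mathcal H$. Convexity gives the conclusions. ∎

*Proof of Theorem 3.* We may assume $\eta\le1$, $\delta\le1/2$ and $\ell_n\to0$. Put $B=4/\eta$, and let $t_*$ minimize $L(t)=\sigma_t-\omega(t)$ on $[t_0,B]$. This interval is nonempty for large $n$. On $[0,2B]$, the second derivative of $\sigma_t$ is at least some constant $c_1>0$.

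*Least squares.* Here $\Lambda(t)=(|w_c+tz_c|_n-\omega(t))_+$, where the subscript $c$ denotes centering. By Lemma 6.4, the residual standard deviation is at most $L(t_*)_++o_P(1)$. Hence $L(t_*)\ge\eta/2$ for large $n$.

We claim that $\mathcal E(\hat\beta^{\rm LS})\ge t_1:=(1-\delta)t_*-\ell_n$ w.h.p. This is trivial if $t_1\le t_0$. Otherwise $t_*\ge\ell_n\gg n^{-1/2}$, and strong convexity gives $L(t_1)-L(t_*)\ge c_1\delta^2t_*^2/2$. Writing a difference of norms as a difference of squares divided by their sum,
$$|w_c+t_1z_c|_n-|w_c+t_*z_c|_n=\sigma_{t_1}-\sigma_{t_*}+o_P(t_*^2)+O_P(t_*/\sqrt n).$$
Thus $\Lambda(t_1)-\Lambda(t_*)\ge c_1\delta^2t_*^2/4$ w.h.p., and Lemma 6.4 proves the claim.

In particular $t_*\le2(1/\eta+\ell_n)<B$ for large $n$. So $L$ is nondecreasing to the right of $t_*$. There we have $\omega(t)\le\sigma_t-\eta/2$, and $0\le\omega'(t)\le t_*/\sigma_{t_*}$ almost everywhere.

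*Normal scores.* Put $t_2=(1+\delta)t_*+\ell_n\le2B$. On $[t_*,t_2]$, the function $\Lambda$ is Lipschitz, with derivative $\langle\hat u,z\rangle_n-\omega'(t)|\hat u|_n$ almost everywhere. Integrate Lemma 6.3 with constants $2B$ and $\eta/2$, taking $\rho=\omega(t)$ and $\kappa=\omega'(t)$. By Fubini's theorem and Markov's inequality,
$$\Lambda(t_2)-\Lambda(t_*)\ge\tfrac12s_0c_1(t_2-t_*)^2-O_P(\epsilon_n)(t_2-t_*).$$
Since $t_2-t_*\ge\max(\ell_n,\delta t_2/2)$, Lemma 6.4 applies. W.h.p.,
$$\mathcal E(\hat\beta)<t_2\le\frac{1+\delta}{1-\delta}\big(\mathcal E(\hat\beta^{\rm LS})+\ell_n\big)+\ell_n.$$
Rescaling $\delta$ and $\ell_n$ finishes the proof. ∎

### 6.4 Proof of Theorem 4

Each of the three losses is a seminorm $\mathcal L\le|\cdot|_n$ with $\mathbb E\mathcal L(g)\to\chi$. For the rank losses, $\chi=\int\alpha\Phi^{-1}$ by (2.1), which equals $\sqrt{3/\pi}$ for Wilcoxon scores.

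Solve the problem restricted to the support $I$ of $\beta$, and let $u$ be the subgradient of the loss in its optimality condition. It satisfies $|u|_n\le1$ and is independent of the other columns. A union bound gives $\max_{j\notin I}|\langle X_j,u\rangle_n|<\lambda$ w.h.p. On this event, every solution of the full problem is supported on $I$.

The hypotheses imply $k=o(n)$. Gaussian concentration and a net of the unit sphere of $\mathbb R^{k+1}$ give, uniformly in $v\in\mathbb R^k$,
$$\mathcal L(w+X_Iv)=(\chi+o_P(1))\sqrt{\sigma^2+\|v\|^2}.$$
Moreover, $\|\beta_I-v\|_1-\|\beta_I\|_1\ge-\sqrt k\|v\|$. For bounded $t$ and large $n$, equality holds at $v=t\operatorname{sign}(\beta_I)/\sqrt k$.

The minimum of the objective on $\|v\|=t$, less $\lambda\|\beta\|_1$, therefore converges locally uniformly to $\chi\sqrt{\sigma^2+t^2}-\sqrt\kappa\,t$. If $\kappa<\chi^2$, this function has its unique minimum at $t^2=\sigma^2\kappa/(\chi^2-\kappa)$. Otherwise it is strictly decreasing. Convexity of the objective gives the result. ∎

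## 7 Verification of the Conditions

### 7.1 The Lasso

The bounds below hold for large $n$ on events for $X$ of probability at least $1-\varepsilon$, with constants that may depend on $\varepsilon$. We apply the theorems conditionally on $X$ and then let $\varepsilon\downarrow0$. By Fact A.3 and the sub-Gaussian bound on the column means,
$$\big||X_cv|_n-\|\Sigma^{1/2}v\|\big|\le C\lambda\|v\|_1\quad\text{for all }v. \tag{7.1}$$

Let $r=C_2\lambda\sqrt k$, with $C_2$ to be chosen. Write $h\in H_M$ as $X_cv$, where $R(\theta+h)=\lambda\|\beta+v\|_1$. Then
$$Mr^2\ge R_\theta(h)\ge\lambda\|v\|_1-2\lambda\sqrt k\|v\|.$$
Together with (7.1), this gives $\|v\|\le C_1Mr$ and $\lambda\|v\|_1\le(1+2C_1/C_2)Mr^2$ for large $n$. Here $C_1$ depends only on the eigenvalue bound.

*(A2).* By (7.1), the columns of $X_c$ have $|\cdot|_n$-norm at most $1+o(1)$. Hence
$$\mathbb E\sup_H\langle g,h\rangle_n\le(1+o(1))(1+2C_1/C_2)\,r^2/c_0,$$
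which suffices for large $C_2$. Also $R_\theta\ge-2C_1r^2/C_2$ on $H$.

*(A3) and (A5).* The vectors $v$ lie in $\mathcal V=\{\|v\|\le Cr,\ \|v\|_1\le C\sqrt k\,r\}$, which has Gaussian width $O(\sqrt n\,r^2)$. Each $h\in H$ has at most $nr$ entries larger than $\sqrt r$ in absolute value. Apply Fact A.3 to $\mathcal V$ and the $\lceil nr\rceil$-sparse unit vectors, and note that centering shifts each entry by $O(r^2)$. The large entries then have Euclidean norm $O(\sqrt n\,r\sqrt{r\log(1/r)})=o(\sqrt n\,r)$. This is (A3).

The same fact gives $\mathbb E_X\sup_{\mathcal V}|\langle u,X_cv\rangle_n|\le C|u|_nr^2$ for fixed $u$. Choose $b_j\to\infty$ with $\|W1\{|W|>b_j\}\|_2\le4^{-j}$. Markov's inequality and a union bound over $j$ give (A5) along $(b_j)$.

*(A4).* We use the sparse decomposition of [8]. Let $l=\lceil k/\delta_1^2\rceil$ and $\tau=C\sqrt k\,r/l$. At most $l$ entries of $v$ exceed $\tau$ in absolute value.

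The remaining entries outside the support of $\beta$ form a point of the polytope of vectors with the same signs (zeros allowed), the same $\ell_1$ norm, and $\ell_\infty$ norm at most $\tau$. Its vertices are $l$-sparse. So $v$ is a convex combination of $(k+2l)$-sparse vectors $v'$ with
$$\|\beta+v'\|_1=\|\beta+v\|_1,\qquad\|v'-v\|\le2C\delta_1r.$$
By (7.1), $|X_c(v'-v)|_n\le\delta r$ for small $\delta_1$ and large $n$. The points $X_cv'$ lie in at most $p^{k+2l}$ subspaces of dimension at most $k+2l$. The entropy bound follows with $\gamma=1$. This proves Proposition 3.1(a). ∎

### 7.2 Hölder Classes

Let $r=C_2n^{-m/(2m+d)}$. The sup-norm entropy of the class at scale $\nu r$ is $O((\nu r)^{-d/m})=O(nr^2\nu^{-d/m})$. This gives (A4) with $G=H_M$. By Dudley's inequality, it also gives (A2) for large $C_2$.

If $h\in H$ has an entry of size $b$, Hölder continuity forces a fraction at least $c\,b^{d/\min(m,1)}$ of its entries to have size at least $b/2$. Hence $\sup_H\|h\|_\infty\le b_n:=Cn^{-c'}$ for some $c'>0$. This gives (A3).

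For (A5), put $u=w^{>b}$, symmetrize, and take a sup-norm $r$-net of $H$. Conditionally on $u$, Dudley's inequality bounds the cost of passing to the net by $C|u|_nr^2$. On the net, split $u$ at level $b_n^{-1/2}$. By Bernstein's inequality, the bounded part contributes at most $C(\|u_1\|_2+b_n^{1/2})r^2$ in expectation. The rest contributes at most $b_n\mathbb E[|W|1\{|W|>b_n^{-1/2}\}]=o(r^2)$. Since $\|u_1\|_2\to0$ as $b\to\infty$, Proposition 3.1(b) follows. ∎

### 7.3 Condition (A4) Cannot Be Dropped

Let $n$ be even, let $e\in E$ have entries $\pm1$, and put $r=n^{-1/4}$. Take $\theta=0$, and let $R$ be the indicator of the cone
$$\{\tau e+v_c:\ \tau\ge0,\ \|v\|_\infty\le r\tau\},$$
where $v_c$ is $v$ centered. Its elements have norm $\tau(1+O(r))$. For centered i.i.d. $\zeta$ of finite variance, the supremum of $\langle\zeta,h\rangle_n$ over the unit ball of the cone is therefore $r\,\mathbb E|\zeta_1|+o(r)$, in $L^1$.

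This gives (A2) and (A5), and (A3) is immediate. For a cone, the supremum equals $\mu|h(\mu,\zeta)|_n$. By Theorem 1, the ratio in Proposition 3.2 tends to $\sqrt{2/\pi}/(J\,\mathbb E|W|)$.

Let $m(x)=\Phi(-|x|)/\phi(x)$. This function is bounded and continuous, and $\mathbb Em(Z)=\sqrt{2/\pi}$. Take $W=q(Z)$, where $q$ is odd and $q'=1-\varepsilon(m-\mathbb Em(Z))$. For small $\varepsilon>0$, (A1) holds, and
$$J=\mathbb E\frac1{q'(Z)}=1+O(\varepsilon^2),\qquad\mathbb E|W|=\mathbb E[q'(Z)m(Z)]=\sqrt{2/\pi}-\varepsilon\operatorname{Var}m(Z).$$
The limiting ratio exceeds $1$, which proves Proposition 3.2. ∎

## 8 Discussion and Future Work

The two classical efficiency bounds extend to regularized estimators at their usual rates, without support recovery or debiasing. They part ways when the error does not vanish. Under Gaussian designs, normal scores remain safe over every convex constraint set, while the pivotally tuned Wilcoxon Lasso can lose all efficiency.

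The results have limits. The noise is i.i.d. and independent of the design. Theorems 1 and 2 concern in-sample error and identify its constant only when that error has order $r$. Condition (A3) excludes classes whose errors concentrate in spikes of constant height. Theorem 3 excludes interpolation. It remains open whether it extends to non-Gaussian designs with independent entries and permutation-symmetric constraints.

## Appendix A Auxiliary Results

**Fact A.1** [4]. The expected squared $2$-Wasserstein distance between the empirical measure of $n$ i.i.d. points and their law is $O(\log\log n/n)$ for a Gaussian law and $O(1/n)$ for a uniform law. It bounds the average variance of the order statistics.

**Fact A.2** [5, 22].

- Sudakov's inequality states that $\log N(G,x)\le Cnx^{-2}(\mathbb E\sup_G\langle g,h\rangle_n)^2$.
- Dudley's inequality bounds the expected modulus of continuity at scale $x$ of a centered process with sub-Gaussian increments by $C\int_0^x\sqrt{\log N(u)}\,du$. Here $N$ is the covering number in the increment metric.
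- A convex, Euclidean $1$-Lipschitz function of independent variables has variance at most $1$ if they are standard normal, and at most $4b^2$ if they lie in $[-b,b]$.

**Fact A.3** [22, Chapters 8–9]. Let $X$ be as in Proposition 3.1(a). For bounded symmetric sets $\mathcal U\subset\mathbb R^n$ and $\mathcal V\subset\mathbb R^p$, with Gaussian widths $\mathsf w$ and Euclidean radii $\operatorname{rad}$,
$$\mathbb E\sup_{\mathcal V}\big|\|Xv\|-\sqrt n\|\Sigma^{1/2}v\|\big|\le C\,\mathsf w(\mathcal V),$$
$$\mathbb E\sup_{\mathcal U\times\mathcal V}u^\top Xv\le C\big[\mathsf w(\mathcal U)\operatorname{rad}(\mathcal V)+\mathsf w(\mathcal V)\operatorname{rad}(\mathcal U)\big].$$
The second bound is Chevet's inequality combined with Talagrand's comparison theorem.

**Fact A.4.** If $S\preceq Z$ in the convex order, there is a coupling with $A\sim Z$ and $\mathbb E[A\mid S]=S$ [19]. For square-integrable $Y$ and $A$, the expectation $\mathbb E[YA]$ is at most the integral of the product of their quantile functions. Equality holds only for the comonotone coupling.

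**Fact A.5** (convex Gaussian min-max theorem [20]). Let $\mathcal H$ and $P$ be compact, let $w$ be fixed, and let $\mathbf G,z,g$ have independent standard normal entries. Put
$$\Gamma=\min_{h\in\mathcal H}\max_{u\in P}u^\top(w+\mathbf Gh),\qquad\Gamma'=\min_{h\in\mathcal H}\max_{u\in P}\big\{u^\top(w+\|h\|z)-\|u\|\,g^\top h\big\}.$$
Then $\mathbb P(\Gamma<x)\le2\,\mathbb P(\Gamma'\le x)$ for all $x$. If both sets are convex, then also $\mathbb P(\Gamma>x)\le2\,\mathbb P(\Gamma'\ge x)$.
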